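# Conformal Koopman Tracking beyond the Union Bound: Finite-Sample Tubes and Minimax Calibration from One-Step Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a $K$-step tracking bound for a Koopman-based controller can be when it is calibrated on $n$ one-step scores. Each future score is assumed exchangeable with the calibration scores, and dependence across time is arbitrary. For failure probability $\alpha$, Hirano and Tsukamoto bound every score by its conformal quantile at tail level $\alpha/K$. We replace this quantile by the output of a randomized linear-programming rule, valid whenever $M=\alpha(n+1)/K\ge4$. For i.i.d. calibration scores of any law, the rule attains the smallest bound compatible with that law, up to an expected relative loss of $7/\sqrt M$ in $\alpha$. This order is minimax for $\alpha\le1/2$ when the deployed run may depend on the calibration output. We also give a closed-form tube radius, an exponentially weighted sum of order statistics. It needs exchangeability only at a uniformly random time, and with i.i.d. calibration it is optimal under that hypothesis up to a factor $2+o(1)$ in $\alpha$. For a fixed initial state and reference, a version with vector residuals bounds the state error for any continuous feedback and decoder.

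## I. Introduction

A Koopman-based controller stabilizes a learned linear model in a latent space. The residual of that model drives the tracking error, so a guarantee for the true plant requires statistical control of the residual. Hirano and Tsukamoto [1, Theorem 2] obtain such a guarantee by conformal prediction. They bound each of $K$ residual scores with probability $1-\alpha/K$, take a union bound, and pass the result through a contraction inequality.

Their hypothesis asks only for samples of single transitions and allows any dependence along the trajectory. Their bound, however, is the error produced when all $K$ scores sit at an extreme quantile together. The marginal law limits how often large scores occur. An adversary can spread them over many runs or concentrate them in a few, but cannot do both. We turn this restriction into finite-sample bounds. With $M=\alpha(n+1)/K$, our contributions are the following.

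1. We give a closed-form tube that holds at all $K$ steps simultaneously, assuming only that the score at a uniformly random step is exchangeable with the calibration scores (Theorem 1). With i.i.d. calibration, it is asymptotically optimal under this hypothesis up to a factor two in $\alpha$, for every score law (Theorem 2).
2. Under the stepwise exchangeability of [1] and for $M\ge4$, we give a valid bound that, with i.i.d. calibration, reaches the exact optimum for every score law up to a relative loss $O(M^{-1/2})$ in $\alpha$ (Theorem 3). No moment, density or boundedness condition is needed.
3. For $\alpha\le1/2$, we show that no rule valid under stepwise exchangeability has a worst-case loss of smaller order (Theorem 4). The lower bound uses runs that depend on the calibration output.
4. For a fixed initial state and reference, exchangeable vector residuals, and continuous feedback and decoder, we bound the state error without a Lyapunov function or a Lipschitz constant (Theorem 5).

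### Related Work

The closest results are [1] and the invariant-measure method of [2, Theorem 2]. Both combine a one-step quantile with a union bound. Risk can also be allocated unevenly across steps [3]. Section IV shows that, for Pareto scores, our tube radius is smaller than that of every such allocation by an unbounded factor. When many full-length rollouts are available, one can instead calibrate a score of the whole trajectory [4]–[6]. That approach uses joint information which is unavailable here.

For a *known* marginal law, the optimal bound is a worst-case quantile under dependence uncertainty. Its dual description is classical [7], [8], and Lemma 1 is a version of it. Bounds for a single sum that discard the top of the tail and average the next portion appear in [9], [10]. Expectations of L-statistics of dependent samples are bounded in [11]. Theorem 1 borrows from both ideas. Its new features are the maximum over time and finite-sample validity with a dual function built from the calibration data. The proof uses the leave-one-out device of conformal e-values [12].

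Dual functions also describe the admissible ways to merge arbitrarily dependent p-values [13], but there they are fixed in advance. Conformal risk control tunes one monotone parameter [14], and its extension to general parameters requires a stability bound [15]. Lemma 2 allows an arbitrary choice among monotone dual functions. It combines symmetrization with an offset, as in [16], with Kingman's inequality [17].

## II. Preliminaries and Problem Formulation

### A. Koopman Operator Framework

The plant is $x_{k+1}=f(x_k,u_k)$, with $x_k\in\mathbb R^p$ and $f$ unknown. We are given an encoder $\hat g:\mathbb R^p\to\mathbb R^N$, a decoder $\hat g_{\rm inv}$, matrices $A,B$, and a reference $(x_{d,k},u_{d,k})$. Put $z_k=\hat g(x_k)$, $z_{d,k}=\hat g(x_{d,k})$, $e_k=z_k-z_{d,k}$ and $\Delta u_k=u_k-u_{d,k}$. The residual $\hat d_k$ is defined by
$$e_{k+1}=Ae_k+B\Delta u_k+\hat d_k. \tag{1}$$

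### B. Split Conformal Prediction

Let $S=(S_1,\dots,S_n)$ be the calibration scores and $T=(T_1,\dots,T_K)$ the scores of the deployed run. Scores lie in $\mathcal D=[0,\infty)$, except in Section III-D, where $\mathcal D$ is a Euclidean space. We consider two hypotheses.

- **(E)** For each $k$, the vector $(S_1,\dots,S_n,T_k)$ is exchangeable.
- **(Ē)** The vector $(S_1,\dots,S_n,T_J)$ is exchangeable, where $J$ is uniform on $\{1,\dots,K\}$ and independent of everything else.

Hypothesis (E) is the exchangeability from which [1] derives its one-step coverage. It implies (Ē), which allows the law of $T_k$ to change with $k$. Neither restricts the dependence among the $T_k$.

A *rule* is a measurable function $R\in[0,\infty]$ of $S$ and possibly a random seed $\xi$. The seed is always assumed independent of $(S,T_k)$ for each $k$.

Fix $\alpha\in(0,1)$ and set $M=\alpha(n+1)/K$. For scalar scores, write $S_{[1]}\ge\dots\ge S_{[n]}$ for the order statistics, with $S_{[i]}=0$ for $i>n$. For $M\ge1$, the quantile used in [1] is $S_{[\lfloor M\rfloor]}$. For a law $F$ on $[0,\infty)$, let
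$$Q(u)=\inf\{t\ge0:F((t,\infty))\le u\},\qquad 0<u<1.$$
This function is nonincreasing and right-continuous, and $Q(U)\sim F$ for uniform $U$.

We use Bernstein's inequality in the following form. If $X$ is a sum of independent $[0,1]$-valued variables, $0<\eta<1$ and $\mathbb EX\le(1-\eta)\mu$, then
$$\Pr[X\ge(1-\eta/2)\mu]\le e^{-\eta^2\mu/8}. \tag{2}$$

## III. Main Contributions

We first reduce the tracking error to a function of the scores and identify the best possible bound on that function. We then construct latent-space bounds, prove their optimality, and pass to the state space.

### A. Controllers and Error Recursion

Let $\Theta$ be invertible with smallest singular value $\sigma$. Put $v_k=\|\Theta e_k\|$ and fix $\gamma\in(0,1)$. We keep both controllers of [1].

**Definition 1 (Controllers and scores).** The *nominal controller* is $\Delta u_k=-K_{\rm fb}e_k$, where $\|\Theta(A-BK_{\rm fb})\Theta^{-1}\|\le\gamma$. For it, set $\rho=0$ and $T_{k+1}=\|\Theta\|\|\hat d_k\|$. The *robust controller*, with parameters $c_v,\rho>0$, minimizes $\|\Delta u_k\|^2+c_v\Delta_{v,k}^2$ subject to
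$$\|\Theta(Ae_k+B\Delta u_k)\|\le\gamma v_k-\rho+\Delta_{v,k}.$$
For it, set $T_{k+1}=\|\Theta\|\|\hat d_k\|+\Delta_{v,k}$. The optimal slack is nonnegative.

For the nominal controller, our $\gamma$ is the square root of the constant in the matrix inequality of [1], since that is the rate at which $v_k$ contracts.

In both cases, (1) gives $v_k\le\gamma v_{k-1}-\rho+T_k$. Define
$$y_k(t)=\sum_{i=1}^k\gamma^{k-i}t_i,\qquad \Psi(x)=\frac{1-\gamma^{\min(x,K)}}{1-\gamma}\ \ (x\ge0),\qquad \kappa=\ln\frac1\gamma .$$
Then
$$\sigma\|e_k\|\le\gamma^kv_0-\rho\Psi(k)+y_k(T),\qquad 1\le k\le K. \tag{3}$$
It therefore suffices to bound $\Phi(T)$ for one of
$$\Phi_{\rm end}=y_K,\qquad \Phi_{\rm tube}=\max_{k\le K}y_k,\qquad \Phi_{\rm env}=\max_{k\le K}\frac{y_k}{\Psi(k)}.$$
The argument of [1] bounds the first two by $\Psi(K)S_{[\lfloor M\rfloor]}$ and the third by $S_{[\lfloor M\rfloor]}$.

Every score process attains equality in (3) for some closed loop. Take $f(x,u)=\gamma x+u$, $\hat g(x)=x$, $A=\gamma$, $B=\Theta=1$, $K_{\rm fb}=0$, $u_{d,k}=0$ and $x_0=x_{d,0}=0$. The random reference $x_{d,k}=\gamma x_{d,k-1}-T_k$ then has scores $T_k$ and error $e_k=y_k(T)$.

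### B. Connection to Worst-Case Quantiles

Throughout this subsection, $\Phi:\mathcal D^K\to[0,\infty)$ is continuous.

**Definition 2 (Optimal radius).** For a law $F$ on $\mathcal D$ and $0<u<1$, let
$$W_F(r)=\sup\Pr[\Phi(T)>r],\qquad r^*_F(u)=\min\{r\ge0:W_F(r)\le u\},$$
where the supremum is over all laws of $T$ with every marginal equal to $F$. Define $\overline W_F$ and $\bar r^*_F$ in the same way, requiring only that the average of the $K$ marginals be $F$.

A supremum of nonincreasing right-continuous functions is right-continuous. Also, $W_F(r)\le\overline W_F(r)\to0$ as $r\to\infty$, by tightness. Hence both minima exist. We set $W_F(\infty)=0$.

**Proposition 1.** *Let $S$ be i.i.d. with law $F$. Suppose that $\Pr[\Phi(T)>R]\le\alpha$ for every $T$ that has marginals $F$ and is independent of $(S,\xi)$. Then, for every $n$ and every $0\le r<r_F^*(\alpha)$,*
$$\Pr[R\le r]\le\alpha/W_F(r)<1.$$
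*The analogous statement holds for average marginals, with $\overline W_F$ and $\bar r_F^*$.*

*Proof.* Independence gives $\alpha\ge\Pr[R\le r]\Pr[\Phi(T)>r]$. Take the supremum over $T$. ∎

Thus no sequence of valid rules converges in probability to a value below the optimal radius. Upper bounds come from the following dual objects.

**Definition 3 (Cover).** A *cover of level* $r\in[0,\infty]$ is a tuple of measurable functions $\varphi_1,\dots,\varphi_K:\mathcal D\to[0,1]$ such that $\sum_k\varphi_k(t_k)\ge1$ whenever $\Phi(t)>r$. It is *symmetric* if the $\varphi_k$ coincide.

The union bound corresponds to $\varphi_k(t)=\mathbf 1\{t>q\}$. Let $\mathcal P_j$ be the finite partition of $\mathcal D$ consisting of the half-open dyadic cubes of side $2^{-j}$ in the box $\mathcal D\cap[-j,j)^{\dim\mathcal D}$, together with the complement of that box. Each $\mathcal P_{j+1}$ refines $\mathcal P_j$.

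**Lemma 1 (Duality, cf. [7], [8]).** *For $r\ge0$ and $\varepsilon>0$, there is a cover of level $r+\varepsilon$, constant on the cells of some $\mathcal P_j$, with*
$$\sum_k\int\varphi_k\,dF\le W_F(r)+\varepsilon.$$
*With $\overline W_F$ in place of $W_F$, it can be taken symmetric. If $\mathcal D=[0,\infty)$ and $\Phi$ is nondecreasing in each coordinate, the $\varphi_k$ can also be taken nondecreasing.*

*Proof.* Choose one of the boxes so that its complement has $F$-mass at most $\varepsilon/K$. Divide it into cubes of some $\mathcal P_j$ so small that $\Phi$ varies by at most $\varepsilon$ on each product of $K$ cubes. Call a product *bad* if $\Phi>r+\varepsilon$ somewhere on it. Then $\Phi>r$ throughout every bad product.

Consider the finite linear program that places as much mass as possible on the bad products, subject to the $k$th marginal of each cube $C$ being at most $F(C)$ for all $k$. Spread a feasible solution within each product according to the conditional laws of $F$. This gives a measure on $\{\Phi>r\}$ with marginals $\mu_k\le F$. Adding a suitably normalized product of the measures $F-\mu_k$ completes it to a law with marginals $F$. The value of the program is therefore at most $W_F(r)$.

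By linear programming duality, there are numbers $\varphi_k(C)\ge0$ that sum to at least one on each bad product and satisfy $\sum_{k,C}\varphi_k(C)F(C)\le W_F(r)$. Truncate them at one, and set $\varphi_k=1$ outside the box.

For the symmetric version, constrain only the average marginal, and complete a feasible solution by placing $F-K^{-1}\sum_k\mu_k$ on the diagonal. In the monotone case, a bad product stays bad when any of its intervals moves to the right. We may therefore replace $\varphi_k(C)$ by its minimum over the intervals $C'\ge C$ in the box. ∎

### C. High-Probability Error Bounds in Latent Space

#### 1) A closed-form tube

**Definition 4 (Weighted radius).** For an integer $1\le b\le n$ and a real $m>0$, let
$$R_{b,m}=\int_0^K\Psi'(x)\,S_{[b+\lfloor mx\rfloor]}\,dx=\sum_{i\ge0}\Big(\Psi\big(\tfrac{i+1}m\big)-\Psi\big(\tfrac im\big)\Big)S_{[b+i]} .$$

The weights sum to $\Psi(K)$. The bound of [1] places this entire weight on one extreme order statistic.

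**Theorem 1 (Closed-form tube).** *Assume (Ē) and $b+m+\kappa\le M$. With probability at least $1-\alpha$, either controller of Definition 1 satisfies*
$$\sigma\|e_k\|\le\gamma^kv_0-\rho\Psi(k)+\min\{R_{b,m},\ \Psi(k)S_{[b]}\}\qquad\text{for all }1\le k\le K.$$
*More precisely, the event $\mathcal B=\{\max_kT_k>S_{[b]}\}\cup\{\Phi_{\rm tube}(T)>R_{b,m}\}$ satisfies*
$$\Pr[\mathcal B]\le\frac K{n+1}\Big(b+\frac{\kappa}{1-\gamma^{1/m}}\Big)\le\frac{K(b+m+\kappa)}{n+1}. \tag{4}$$

*Proof.* By (3), it suffices to prove (4). Let $\lambda=\gamma^{1/m}$. For integers $\ell\ge1$, let $a_\ell$ be the right derivative of the concave function $\Psi$ at $\ell/m$. Thus $a_\ell=\kappa\lambda^\ell/(1-\gamma)$ if $\ell<mK$, and $a_\ell=0$ otherwise. Put $a_\ell=0$ for $\ell\le0$.

*Step 1: a cover built from the data.* For $t\ge0$, define
$$\ell(t)=\#\{i:S_i>t\}-b+1,\qquad \nu(t)=\#\{k:T_k>t\}.$$
We have $S_{[b+\lfloor mx\rfloor]}>t$ exactly when $x<\ell(t)/m$. Also, $\sum_{i\le k}\gamma^{k-i}\mathbf 1\{T_i>t\}\le\Psi(\nu(t))$ for every $k$. Integrating over $t$ gives
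$$R_{b,m}=\int_0^{S_{[b]}}\Psi(\ell(t)/m)\,dt,\qquad \Phi_{\rm tube}(T)\le\int_0^\infty\Psi(\nu(t))\,dt.$$
Let
$$h(x)=\int_0^xa_{\ell(t)}\,dt,\qquad \Lambda=\int_0^\infty\ell(t)a_{\ell(t)}\,dt,$$
so that $0\le h\le\Lambda$. If $\max_kT_k\le S_{[b]}$, concavity of $\Psi$ yields
$$\Phi_{\rm tube}(T)-R_{b,m}\le\int_0^{S_{[b]}}a_{\ell(t)}\Big(\nu(t)-\frac{\ell(t)}m\Big)dt=\sum_kh(T_k)-\frac\Lambda m .$$
The right side can be positive only if $\Lambda>0$. Set $\varphi_S(x)=1$ for $x>S_{[b]}$, and $\varphi_S(x)=\min\{1,mh(x)/\Lambda\}$ otherwise, with $0/0=0$. Then $\sum_k\varphi_S(T_k)\ge1$ on $\mathcal B$.

Let $\zeta_1\ge\dots\ge\zeta_{n+1}$ be the sorted values of $(S,T_J)$, and let $\zeta_{-i}$ omit $\zeta_i$. By (Ē),
$$\Pr[\mathcal B]\le K\,\mathbb E\varphi_S(T_J)=\frac K{n+1}\,\mathbb E\sum_{i=1}^{n+1}\varphi_{\zeta_{-i}}(\zeta_i). \tag{5}$$

*Step 2: the leave-one-out sum.* The terms with $i\le b$ contribute at most $b$. For $i>b$, the $b$th largest entry of $\zeta_{-i}$ is $\zeta_b\ge\zeta_i$. The $i$th term is then at most $mh_i/\Lambda_i$, where $h_i$ and $\Lambda_i$ denote $h(\zeta_i)$ and $\Lambda$ computed from $\zeta_{-i}$.

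Put $\zeta_{n+2}=0$ and $\delta_l=\zeta_l-\zeta_{l+1}$. On $[\zeta_{l+1},\zeta_l)$, the function $\ell$ computed from $\zeta_{-i}$ equals $l-b$ if $l\ge i$, and $l-b+1$ if $l<i$. Hence
$$h_i=\sum_{l\ge i}a_{l-b}\delta_l,\qquad \Lambda_i=\sum_{l\ge i}(l-b)a_{l-b}\delta_l+\sum_{b\le l<i}(l-b+1)a_{l-b+1}\delta_l .$$
Define
$$w_l=(l-b)a_{l-b}\delta_l,\qquad C=\sum_{l>b}w_l,\qquad C_i=\sum_{b<l<i}w_l.$$
If $C=0$, all $h_i$ vanish, so assume $C>0$. Whenever $h_i>0$ we have $i-b<mK$, and therefore $a_{l-b+1}=\lambda a_{l-b}$ for $b<l<i$. In that case
$$\Lambda_i\ge C-(1-\lambda)C_i.$$
Now exchange the sums over $i$ and $l$. Each $l$ is paired with the $l-b$ indices $b<i\le l$, all of which satisfy $C_i\le C_l$. Thus
$$\sum_{i>b}\frac{h_i}{\Lambda_i}\le\sum_{l>b}\frac{w_l}{C-(1-\lambda)C_l}\le\int_0^C\frac{ds}{C-(1-\lambda)s}=\frac{\ln(1/\lambda)}{1-\lambda},$$
because the middle expression is a left Riemann sum of an increasing function. Multiplying by $m$ and substituting in (5) gives the first inequality of (4). The second follows from $x/(1-e^{-x})\le1+x$ at $x=\kappa/m$. ∎

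Learning the cover from the calibration data thus costs at most $\kappa$ ranks beyond $b+m$, which is about $0.11$ for $\gamma=0.9$. To assess the size of the radius, define
$$G_F(u)=\sum_{j=1}^K\gamma^{j-1}Q(ju/K).$$

**Theorem 2 (Optimality up to a factor two).** *Let $\Phi=\Phi_{\rm tube}$, and let $F$ be any law on $[0,\infty)$.*

*(a) Suppose that $S$ is i.i.d. with law $F$, $0<\eta<1$ and $M\ge4(1+\kappa)/\eta$. For $b=\lceil M/2\rceil$ and $m=M-b-\kappa$,*
$$\Pr\big[R_{b,m}>G_F((1-\eta)\alpha/2)\big]\le\big(e^{\eta^2M/16}-1\big)^{-1}.$$

*(b) We have $G_F(\alpha)\le\bar r_F^*(\alpha)\le G_F(\alpha/2)$.*

*(c) If $1\le H\le K$ is an integer and $\alpha'=\alpha K/(K-H+1)<1$, then $(1-\gamma^H)G_F(\alpha')\le r_F^*(\alpha)\le G_F(\alpha/2)$.*

*Proof.* (a) Since $\int_{j-1}^j\Psi'=\gamma^{j-1}$, we have $R_{b,m}\le\sum_j\gamma^{j-1}S_{[i_j]}$, where
$$i_j=b+\lfloor(j-1)m\rfloor\ge j(M/2-1-\kappa)\ge(1-\eta/2)jM/2 .$$
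The number of scores above $Q(j(1-\eta)\alpha/(2K))$ has mean at most $(1-\eta)jM/2$. By (2), it reaches $i_j$ with probability at most $e^{-j\eta^2M/16}$. Sum over $j$.

For the upper bounds in (b) and (c), let $T$ have average marginal $F$, and draw an independent i.i.d. sample $S$ from $F$. Apply (4) and (a) at a level $\beta\in(\alpha,1)$, with $(1-\eta)\beta=\alpha$. Letting $n\to\infty$ gives $\Pr[\Phi(T)>G_F(\alpha/2)]\le\beta$. Now let $\beta\downarrow\alpha$.

For the lower bounds, take a uniform variable $U$, an event $\mathcal E$ of probability $u$, and a time $\tau\in\{1,\dots,K\}$, all independent. With $j_k=(\tau-k)\bmod K$, set
$$T_k=\begin{cases}Q\big(u(j_k+U)/K\big)&\text{on }\mathcal E,\\ Q\big(u+(1-u)U\big)&\text{otherwise.}\end{cases}$$
On $\mathcal E$ we have $y_\tau(T)\ge\sum_{j=1}^\tau\gamma^{j-1}Q(ju/K)$.

If $\tau=K$, the average marginal is $F$, and $\Phi(T)\ge G_F(u)$ with probability at least $u$. Letting $u\downarrow\alpha$ proves (b).

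If $\tau$ is uniform, every marginal is $F$. The terms of $G_F(u)$ with $j>H$ sum to at most $\gamma^HG_F(u)$, since $Q$ is nonincreasing. Hence $\Phi(T)\ge(1-\gamma^H)G_F(u)$ on $\mathcal E\cap\{\tau\ge H\}$, which has probability $u(K-H+1)/K$. Letting $u\downarrow\alpha'$ proves (c). ∎

Up to the factor two, the right tail level for the $j$th most recent score is $j\alpha/K$. The union bound uses $\alpha/K$ for all of them.

#### 2) Reaching the optimal radius

To remove the factor two, we optimize the cover on a random half of the data. Let $\xi_1,\dots,\xi_n$ be independent fair bits, and let $\mathcal A$ be the multiset $\{S_i:\xi_i=1\}$. For an integer $c\ge1$ with $M\ge4c$, put
$$L_c=M/2+c-\sqrt{c(2M+c)}\ \ge0 .$$
We impose the budget
$$\frac1K\sum_{k=1}^K\sum_{s\in\mathcal A}\varphi_k(s)\le L_c. \tag{6}$$

**Lemma 2 (Selecting a cover from the data).** *Let $M\ge4c$. To every multiset $\mathcal A$ of at most $n$ points, assign measurably a level $R(\mathcal A)$ and a cover $\varphi^{\mathcal A}$ of that level satisfying (6). Suppose that one of the following holds:*

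*(i) $\mathcal D=[0,\infty)$, $c=1$, and all $\varphi_k^{\mathcal A}$ are nondecreasing;*

*(ii) all $\varphi_k^{\mathcal A}$ are constant on the cells of a fixed partition with $c$ cells.*

*Then $\Pr[\Phi(T)>R(\mathcal A)]\le\alpha$ under (E). If the covers are symmetric, (Ē) suffices.*

*Proof.* Fix $k$ and $\varepsilon>0$. Write $Z=(S,T_k)$, add an independent fair bit $\xi_{n+1}$, and let $\mathcal A_k=\{Z_i:i\le n+1,\ \xi_i=1\}$. Put $\psi=\varphi_k^{\mathcal A_k}$, with $\psi=0$ if all $n+1$ bits equal one.

The pairs $(Z_i,\xi_i)$ are exchangeable, and $\mathcal A_k=\mathcal A$ when $\xi_{n+1}=0$. Therefore
$$\frac{n+1}2\,\mathbb E\varphi_k^{\mathcal A}(T_k)=\mathbb E\sum_i(1-\xi_i)\psi(Z_i)=(1+\varepsilon)\,\mathbb E\sum_{s\in\mathcal A_k}\psi(s)+\mathbb E\sum_iX_i\psi(Z_i), \tag{7}$$
where $X_i=1-(2+\varepsilon)\xi_i$. The $X_i$ are i.i.d. and independent of $Z$, with mean $-\varepsilon/2$ and variance $(1+\varepsilon/2)^2$.

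In case (i), order the indices by decreasing $Z_i$, breaking ties by index. Along this order, $\psi(Z_i)$ is a nonincreasing sequence in $[0,1]$. It is therefore a convex combination of indicators of initial segments, including the empty one. So $\sum_iX_i\psi(Z_i)$ is at most the largest partial sum of the reordered $X_i$, however $\psi$ was chosen. In case (ii), the same bound holds within each cell, with the indices in their natural order. These orderings depend only on $Z$, so the reordered steps remain i.i.d.

Kingman's inequality [17] states that a random walk started at zero, with i.i.d. steps of mean $-\mu<0$ and variance $s^2$, has expected supremum at most $s^2/(2\mu)$. Thus the last term of (7) is at most $c(1+\varepsilon/2)^2/\varepsilon$.

Given that exactly $j\le n$ bits equal one, $\mathcal A_k$ has the law of $\{S_1,\dots,S_j\}$, by (E). This law does not depend on $k$. Hence (6) bounds the sum over $k$ of the first terms on the right of (7) by $(1+\varepsilon)KL_c$. The cover property now gives
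$$\Pr[\Phi(T)>R(\mathcal A)]\le\sum_k\mathbb E\varphi_k^{\mathcal A}(T_k)\le\frac{2K}{n+1}\Big(L_c+c+\varepsilon\big(L_c+\tfrac c4\big)+\frac c\varepsilon\Big).$$
The minimum of the bracket over $\varepsilon$ is $L_c+c+\sqrt{c(4L_c+c)}$. Since $4L_c+c=(\sqrt{2M+c}-2\sqrt c)^2$, this minimum equals $M/2$, and the bound equals $\alpha$.

For symmetric covers, $\sum_k\mathbb E\varphi^{\mathcal A}(T_k)=K\,\mathbb E\varphi^{\mathcal A}(T_J)$. Apply the same argument once, to $Z=(S,T_J)$. ∎

**Definition 5 (Optimized radius).** Let $\Phi:[0,\infty)^K\to[0,\infty)$ be continuous and nondecreasing, and let $M\ge4$. Define $\widehat R$ as the least level of a nondecreasing cover that satisfies (6) with $c=1$.

This is a finite problem. Let $V$ consist of zero and the values in $\mathcal A$. Extend a nondecreasing function on $V$ by rounding its argument up to $V$, and by the value one above $\max V$. The extended tuple is a cover exactly when the cover condition holds on $V^K$, and (6) involves only values on $V$.

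Each level thus gives a linear feasibility problem. The level $\Phi(\max V,\dots,\max V)$ is always feasible, and the least feasible level belongs to $\{0\}\cup\Phi(V^K)$. Choosing the lexicographically smallest solution makes the cover a measurable function of $\mathcal A$.

**Theorem 3 (Optimized latent-space bound).** *Let $\Phi$, $M$ and $\widehat R$ be as in Definition 5.*

*(a) Under (E), $\Pr[\Phi(T)\le\widehat R]\ge1-\alpha$. In particular, for $\Phi=\Phi_{\rm env}$ and $\Delta r=(\widehat R-\rho)/((1-\gamma)\sigma)$, either controller of Definition 1 satisfies*
$$\Pr\Big[\|e_k\|\le\gamma^k\Big(\frac{v_0}\sigma-\Delta r\Big)+\Delta r\ \text{ for all }1\le k\le K\Big]\ge1-\alpha .$$

*(b) If $S$ is i.i.d. with any law $F$, then for $6/\sqrt M\le\eta<1$,*
$$\Pr\big[\widehat R>r_F^*((1-\eta)\alpha)\big]\le e^{-\eta^2M/16}.$$

*If Definition 5 is restricted to symmetric covers, (a) holds under (Ē) and (b) holds with $\bar r_F^*$.*

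*Proof.* Part (a) follows from Lemma 2 and (3).

For (b), let $u=(1-\eta)\alpha$ and $0<\varepsilon\le u/n$. Lemma 1 gives a nonrandom nondecreasing cover of level $r_F^*(u)+\varepsilon$ with $\sum_k\int\varphi_k\,dF\le u+\varepsilon$. For this cover, the left side of (6) is
$$X=\sum_{i=1}^n\xi_i\,\frac1K\sum_k\varphi_k(S_i).$$
Its terms are independent and lie in $[0,1]$, and $\mathbb EX\le n(u+\varepsilon)/(2K)\le(1-\eta)M/2$. Since $\eta\ge6/\sqrt M$,
$$L_1\ge M/2-\sqrt{2M}\ge(1-\eta/2)M/2.$$
By (2), the cover satisfies (6) with probability at least $1-e^{-\eta^2M/16}$, and then $\widehat R\le r_F^*(u)+\varepsilon$. Let $\varepsilon\downarrow0$. The symmetric case is identical. ∎

Part (a) is the bound of [1, Theorem 2] with $\widehat R$ in place of the quantile. By Proposition 1, the target in (b) is the best available. The union bound shows that $r_F^*(u)\le\Phi(Q(u/K),\dots,Q(u/K))$, so this target never exceeds the population version of the bound in [1]. We do not claim that $\widehat R$ is smaller on every sample.

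*Computation.* For $\Phi_{\rm tube}$, the exponentially many constraints can be avoided. Given a trial level $r>0$ and $\varepsilon\in(0,1)$, round each step of $y_k=\gamma y_{k-1}+t_k$ up to a multiple of $\varepsilon r/K$. This increases every $y_k$ by at most $\varepsilon r$.

The rounded recursion defines a layered graph with edge lengths $\varphi_k(t_k)$, $t_k\in V$. One absorbing node per layer records that $r$ has been exceeded. The cover condition says that every path to the final absorbing node has length at least one. Using node potentials, this is a linear program with $O(nK^2/\varepsilon)$ constraints. It either returns a cover of level $r$ satisfying (6) or shows that $\widehat R>(1-\varepsilon)r$. Lemma 2 applies to the outcome of any such search.

#### 3) The minimax cost of calibration

**Definition 6 (Calibration loss).** For a rule $R$ and i.i.d. calibration scores with law $F$, let
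$$\omega(R,F)=\int_0^1\Pr\big[R>r_F^*((1-\eta)\alpha)\big]\,d\eta .$$

This is the expected fraction of $\alpha$ that a user who knew $F$ could give up before needing a radius as large as $R$.

**Theorem 4 (Minimax rate).** *Let $\Phi$ be continuous, nondecreasing, positively homogeneous of degree one, and positive away from the origin, as $\Phi_{\rm end}$, $\Phi_{\rm tube}$ and $\Phi_{\rm env}$ are. If $\alpha\le1/2$ and $M\ge4$, then*
$$\frac1{32\sqrt M}\le\inf_R\sup_F\omega(R,F)\le\sup_F\omega(\widehat R,F)\le\frac7{\sqrt M}.$$
*The infimum is over all rules with $\Pr[\Phi(T)>R]\le\alpha$ under every joint law satisfying (E) and the seed condition of Section II-B.*

*Proof.* By Theorem 3(b),
$$\omega(\widehat R,F)\le\frac6{\sqrt M}+\int_{6/\sqrt M}^\infty e^{-\eta^2M/16}\,d\eta\le\frac7{\sqrt M}.$$
For the lower bound, fix a valid rule $R$.

*Step 1: validity forces $\mathbb EW_F(R)\le\alpha$.* Fix $h>0$. For each integer $j\ge0$, choose a law with marginals $F$ under which $\Pr[\Phi>jh]\ge W_F(jh)-h$. Given $(S,\xi)$, draw $T$ from the law with $j=\lceil R/h\rceil$, or from any of these laws if $R=\infty$. Each $T_k$ has law $F$ and is independent of $(S,\xi)$, so (E) and the seed condition hold. Hence $\alpha\ge\mathbb EW_F(h\lceil R/h\rceil)-h$. Let $h\to0$ and use right-continuity.

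*Step 2: a one-parameter family.* For $0<s\le1/K$, let
$$F_s=(1-s)\delta_0+s\,\mathrm{Unif}[0,1].$$
A law with marginals $F_s$ has mass at most $Ks$ away from the origin. For $0<s'\le1/K$, multiply that part by $s'/s$ and put the remaining mass at the origin. The result has marginals $F_{s'}$. Consequently
$$W_{F_s}(r)=Ks\,w(r),\qquad r\ge0,$$
for a function $w$ that does not depend on $s$. Making the events $\{T_k>0\}$ disjoint shows that $w(0)=1$.

The function $w$ is also left-continuous on $(0,\infty)$. To see this, let $T$ have marginals $F_s$, take $0<a<1$, and put $T'_k=(T_k/a)\mathbf 1\{T_k\le a\}$. Then $T'$ has marginals $F_{as}$. If $\Phi(T)>ar$ and all $T_k\le a$, homogeneity gives $\Phi(T')>r$. Hence $w(r)\le w(ar)\le a\,w(r)+1-a$.

Suppose now that $F=F_s$ with $Ks\ge\alpha$. If $W_F(R)<(1-\eta)\alpha$, then $R>0$, and left-continuity gives $R>r^*_F((1-\eta)\alpha)$. This conclusion also holds when $R=\infty$. Integrating over $\eta$ and using Step 1,
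$$\omega(R,F)\ge\mathbb E\Big(1-\frac{W_F(R)}\alpha\Big)_+\ge\frac12\,\mathbb E\Big|1-\frac{W_F(R)}\alpha\Big| . \tag{8}$$

*Step 3: two close laws.* Let $\theta=1/(2\sqrt M)$, $s_0=\alpha/K$ and $s_1=(1+\theta)s_0\le1/K$. The chi-square divergence of $F_{s_1}$ from $F_{s_0}$ is $\theta^2s_0/(1-s_0)\le2\theta^2s_0$. The Kullback–Leibler divergence between the two laws of $S$ is therefore at most $2\theta^2M=1/2$. By Pinsker's inequality, the two laws of $R$ are within $1/2$ in total variation.

For every $x\ge0$,
$$|1-x|+|1-(1+\theta)x|\ge\frac\theta{1+\theta}\ge\frac\theta2.$$
Integrate this inequality at $x=w(R)$ against the minimum of the two laws, which has mass at least $1/2$. By (8), $\omega(R,F_{s_0})+\omega(R,F_{s_1})\ge\theta/8$. One of the two terms is at least $\theta/16=1/(32\sqrt M)$. ∎

Step 1 lets the temporal dependence of the run react to the calibration output, as (E) permits. If the whole run is required to be independent of that output, Proposition 1 still applies, but we claim no lower bound on the rate.

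### D. High-Probability Error Bounds in State Space

For a Lipschitz decoder, the bounds above can be inserted into the triangle inequality of [1, Theorem 3]. That route discards the direction of each residual. Lemma 2 lets us retain it.

**Definition 7 (Vector residual).** Fix $x_0$ and the reference. Suppose that $\hat g_{\rm inv}$ is continuous and that $\Delta u_k=\pi_k(e_k)$ for known continuous maps $\pi_k$. Define
$$T_k=\big(\hat d_{k-1},\ x_k-\hat g_{\rm inv}(z_k)\big)\in\mathcal D=\mathbb R^{N+p},$$
and let the $S_i$ be calibration vectors of the same kind. For $t_k=(t'_k,t''_k)$, set $e_0(t)=e_0$ and
$$e_k(t)=Ae_{k-1}(t)+B\pi_{k-1}(e_{k-1}(t))+t'_k,$$
$$\Phi_x(t)=\max_{1\le k\le K}\big\|t''_k+\hat g_{\rm inv}(z_{d,k}+e_k(t))-x_{d,k}\big\| .$$

The function $\Phi_x$ is known and continuous. By (1), $\Phi_x(T)=\max_k\|x_k-x_{d,k}\|$ exactly.

Both controllers of Definition 1 qualify. For the robust controller, eliminating the slack leaves an objective that is jointly continuous and uniformly strongly convex in $\Delta u_k$. Its minimizer is therefore continuous in $e_k$.

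**Theorem 5 (State-space bound).** *In the setting of Definition 7, let $c=|\mathcal P_j|$ and assume $M\ge4c$. Let $\widehat R_j\in[0,\infty]$ be the least level of a cover for $\Phi_x$ that is constant on the cells of $\mathcal P_j$ and satisfies (6).*

*(a) If the vector residuals satisfy (E), then*
$$\Pr\big[\|x_k-x_{d,k}\|\le\widehat R_j\ \text{ for all }1\le k\le K\big]\ge1-\alpha .$$

*(b) Let $S$ be i.i.d. with any law $F$. Fix $\alpha$ and $K$, and let $n,j\to\infty$ with $c=o(n)$. Then, for all $0<u<\alpha$ and $\varepsilon>0$,*
$$\Pr\big[\widehat R_j>r_F^*(u)+\varepsilon\big]\to0,$$
*where $r_F^*$ is the optimal radius for $\Phi_x$.*

*Proof.* A product of cells imposes a constraint at level $r$ exactly when the supremum of $\Phi_x$ over it exceeds $r$. There are finitely many products, and the zero cover has level $\infty$, so the least level exists. The problem depends on $\mathcal A$ only through its cell counts, so the cover can be chosen measurably. Part (a) is then Lemma 2(ii).

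For (b), we may assume $\varepsilon<\alpha-u$. Lemma 1 gives a fixed cover of level $r_F^*(u)+\varepsilon$ that is constant on the cells of $\mathcal P_j$ for all large $j$. By the law of large numbers, the left side of (6) for this cover, divided by $n$, converges to at most $(u+\varepsilon)/(2K)$. Meanwhile $L_c/n\to\alpha/(2K)$. The cover therefore satisfies (6) with probability tending to one. ∎

No contraction rate, Lyapunov matrix or Lipschitz constant enters this bound. By Proposition 1, its target is the best among rules valid for all residual sequences with the given marginal law. Further knowledge of the plant or encoder may exclude some of those sequences. The number of cells grows exponentially with $N+p$, and we claim neither a rate nor an efficient algorithm in this setting.

## IV. An Analytical Example

We compare tube radii in the limit $n\to\infty$ for Pareto scores, $Q(u)=u^{-1/a}$ with $a>1$. The radius of [1] tends to $\Psi(K)(K/\alpha)^{1/a}$. By Theorem 2(a), the closed-form radius is asymptotically at most
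$$G_F(\alpha/2)\le\Big(\frac{2K}\alpha\Big)^{1/a}\frac1\gamma\int_0^\infty e^{-\kappa x}x^{-1/a}\,dx=\Big(\frac{2K}\alpha\Big)^{1/a}\frac{\Gamma(1-1/a)}{\gamma\,\kappa^{1-1/a}} .$$
Since $\kappa\ge1-\gamma$, the ratio of the two radii is at most
$$\frac{\Gamma(1-1/a)\,\big(2(1-\gamma)\big)^{1/a}}{\gamma\,(1-\gamma^K)} .$$
For $a=2$, $\gamma=0.99$ and $K=500$, this is below $0.26$. It tends to zero as $\gamma\to1$ with $K(1-\gamma)\ge1$.

Reallocating the risk does not close the gap. Let $K$ be divisible by four, and take positive levels with $\sum_k\delta_k\le\alpha$. Suppose that each score is bounded separately by $Q(\delta_k)$. At least $K/4$ of the first $K/2$ levels are at most $4\alpha/K$. Averaging over $k$ therefore gives
$$\max_ky_k\big(Q(\delta_1),\dots,Q(\delta_K)\big)\ge\tfrac14\Psi(K/2)\,Q(4\alpha/K).$$

Suppose instead that each $y_k$ is bounded by its exact worst-case quantile at level $\delta_k$, followed by a union bound over $k$. Taking all scores equal shows that this quantile is at least $\Psi(k)Q(\delta_k)$. Some $k>K/2$ has $\delta_k\le2\alpha/K$, so the radius is at least $\Psi(K/2)Q(2\alpha/K)$.

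Since $\Psi(K/2)\ge\Psi(K)/2$, neither method improves on [1] by more than a constant factor in this example.

## V. Conclusion

Stepwise exchangeability supports a smaller tracking bound than the union bound provides. With i.i.d. calibration, optimizing a cover on a random half of the scores reaches the optimal radius for every score law, at a relative cost of order $\sqrt{K/(\alpha n)}$ in $\alpha$. Under the conditions of Theorem 4, this order is minimax. A weighted sum of order statistics gives a simpler tube under a weaker hypothesis, and asymptotically loses at most a factor two in $\alpha$ under that hypothesis.

As in [1], the probabilities average over the calibration data, and a shift between calibration and deployment that violates (Ē) is not covered. Finite-sample rates and efficient algorithms for vector residuals remain open.

## References

[1] K. Hirano and H. Tsukamoto, "Conformal Koopman for embedded nonlinear control with statistical robustness: Theory and real-world validation," ICRA, 2026; arXiv:2603.21580.

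[2] M. Bakhtiaridoust, D. Baumann, and S. Deka, "Uncertainty quantification via invariant-measure conformal prediction," arXiv:2606.31607, 2026.

[3] G. C. Calafiore, "Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation," arXiv:2603.19396, 2026.

[4] M. Cleaveland, I. Lee, G. J. Pappas, and L. Lindemann, "Conformal prediction regions for time series using linear complementarity programming," AAAI, 2024.

[5] D. Nath, H. Yin, and G. Chou, "Scalable data-driven reachability analysis and control via Koopman operators with conformal coverage guarantees," arXiv:2601.01076, 2026.

[6] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[7] L. Rüschendorf, "Random variables with maximum sums," *Advances in Applied Probability*, vol. 14, 1982.

[8] H. G. Kellerer, "Duality theorems for marginal problems," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 67, 1984.

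[9] P. Embrechts, H. Liu, and R. Wang, "Quantile-based risk sharing," *Operations Research*, vol. 66, 2018.

[10] J. Blanchet, H. Lam, Y. Liu, and R. Wang, "Convolution bounds on quantile aggregation," arXiv:2007.09320.

[11] T. Rychlik, *Projecting Statistical Functionals*. Springer, 2001, ch. 5.

[12] V. Vovk, "Conformal e-prediction," *Pattern Recognition*, 2025.

[13] V. Vovk, B. Wang, and R. Wang, "Admissible ways of merging p-values under arbitrary dependence," *Annals of Statistics*, vol. 50, 2022.

[14] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, "Conformal risk control," ICLR, 2024.

[15] A. N. Angelopoulos, "Conformal risk control for non-monotonic losses," arXiv:2602.20151, 2026.

[16] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," COLT, 2015.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
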